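\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Lossy Information State Embedding in Cooperative Multi-Agent Reinforcement Learning: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cooperative multi-agent reinforcement learning (MARL) under partial observability relies on compressing each agent's history. Mao, Zhang, Miehling and Ba\c{s}ar bounded the resulting value error by one-step prediction errors, but only for injective embeddings, which discard nothing. In this work, we determine when injectivity can be dropped. We bound the value error of an arbitrary embedding by three prediction errors and a constant that describes how the agents' actions interact, and we show that this constant is exact. We then prove a dichotomy for models whose rewards and transition probabilities lie in a given convex cone. If the agents can merge any two joint actions by a commutative local rule without losing value on average, the prediction errors alone bound the value error of every embedding. Otherwise, an embedding that predicts perfectly and drops one bit of each observation can lose a constant at every step. When arbitrary individual action costs are allowed, the first case is exactly supermodularity. The main tool is a stability estimate showing that the worst loss of two-to-one embeddings controls the worst loss of all embeddings.
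\end{abstract}

\section{Introduction}

An agent in a partially observable team uses its history to estimate the environment and to coordinate with its teammates. The number of histories is exponential in time, and exact planning is NEXP-complete~\cite{bernstein}. Practical MARL methods therefore replace each history with a small embedding and learn policies on the embeddings.

Mao, Zhang, Miehling and Ba\c{s}ar~\cite[Theorem~1]{mao} gave a guarantee for this embed-then-learn approach. If the embedding predicts rewards within $\epsilon$ and the next information state within $\delta$, the value error over $T$ steps is at most $T(\epsilon+L_V\delta)$, where $L_V$ is a Lipschitz constant. Their proof requires the embedding to be injective. An injective map only renames its inputs, so it leaves the policy space as large as before.

We ask for which teams a guarantee of this form holds when the embedding does discard information. Two things can go wrong. First, an agent may forget what it knew about its teammates' embeddings. This is another prediction error, which we call $\kappa$. Second, the discarded data may predict nothing for any one agent and still be correlated across agents in a useful way. We show that the worst-case cost of the second effect is determined by how rewards and transitions depend on the joint action, and we characterize when it is zero.

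\vspace{5pt}
\noindent\textbf{Related Work.}
The common information approach~\cite{nayyar} gives a dynamic program for teams. Tavafoghi, Ouyang and Teneketzis~\cite{tavafoghi} proposed exact prediction conditions for compressing private information, and our three conditions are modeled on theirs. Single-agent approximate information states are treated in~\cite{ais}. Other criteria for compression in teams appear in~\cite{oliehoek,lemon}, and~\cite{lehrer} compares information structures over all team payoffs at once.

The closest successor of~\cite{mao} is due to Kao and Subramanian~\cite[Theorem~4]{kao}. They state a bound of order $T^2\epsilon+T^3\delta$ for non-injective, recursive compressions that predict rewards and observations. Example~\ref{ex:pr} shows that this bound needs a further hypothesis, already for $T=1$. The example is the non-signaling correlation of Popescu and Rohrlich~\cite{pr}. The role of such correlations in teams is known~\cite{anantharam,saldi}, and their advantage in classes of binary static teams is studied in~\cite{deshpande}.

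Our criterion comes from valued constraint satisfaction, where it is called a binary symmetric fractional polymorphism. Kolmogorov, Thapper and \v{Z}ivn\'y~\cite{ktz} proved that it characterizes exactness of the basic linear programming relaxation for finite-valued languages. In our terms, this is the case $\eta=0$ of Theorem~\ref{thm:stability} for rational data. To our knowledge, the quantitative upper bound in that theorem is new, as is the link with history compression. The idea of iterating a symmetric operation on distributions is due to Brown-Cohen and Raghavendra~\cite{bcr}, who analyze it through correlation decay. We use a potential argument instead.

\vspace{5pt}
\noindent\textbf{Contribution.}
{\bf 1)} For every team and every embedding that is at most $m$-to-one, we bound the value error by $T(\epsilon+L\delta+D\kappa+\rho_m)$, where $L$, $D$ and $\rho_m$ are constants of the embedded model (Theorem~\ref{thm:bound}). For injective embeddings the last two terms vanish. The constant $\rho_m$ is exact (Theorem~\ref{thm:sharp}).
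{\bf 2)} For all $m\ge2$, we show that $\rho_m$ lies between $\eta$ and $O(\sqrt\eta)$, where $\eta$ is the value of a finite linear program (Theorem~\ref{thm:stability}).
{\bf 3)} We deduce our main result, a necessary and sufficient condition on a class of models for the bound $T(\epsilon+L\delta+D\kappa)$ to hold for all embeddings (Theorem~\ref{thm:dichotomy}). We relate the condition to supermodularity and to the complexity of the one-stage team problem.

\vspace{5pt}
\noindent\textbf{Notation.}
Agents appear as superscripts, and $-i$ means all agents but $i$. A symbol without an agent index is the tuple over all agents. For a distribution $q$ on joint actions, $q^i$ and $q^{-i}$ are marginals, and $\ip{q}{f}=\sum_a q(a)f(a)$. We write $\TV(p,q)=\frac12\|p-q\|_1$. Theorem numbers in citations refer to arXiv versions.

\section{Model and Preliminaries}

There are $N\ge2$ agents and a horizon $T$. All state, observation and action sets are finite. Agent $i$ acts in $\mc A^i$. We put $\mc A=\prod_i\mc A^i$ and $n=\max_i|\mc A^i|$. At time $t$ the state is $X_t$, agent $i$ privately observes $Y_t^i$, and everyone observes $Z_t$. The triple $(X_1,Y_1,Z_1)$ has a fixed law. After the joint action $A_t$, the team earns $R_t(X_t,A_t)$, and $(X_{t+1},Y_{t+1},Z_{t+1})$ is drawn from a kernel $P_t(\cdot\mid X_t,A_t)$.

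Agent $i$ chooses $A_t^i$ from its local history $H_t^i=(Y^i_{1:t},Z_{1:t},A^i_{1:t-1})$. The expected total reward of a joint strategy $g$ is $J(g)$. A joint history is \emph{reachable} if some strategy gives it positive probability. Given a reachable joint history and a joint action, the laws of the state and of the next observations do not depend on the strategy.

The information to be compressed, $S_t^i$, is any fixed function of $H_t^i$. Let $V$ be the largest value of $J(g)$ over strategies in which each $A_t^i$ depends only on $S_t^i$. For $S_t^i=H_t^i$, this is the optimal value of the team. In~\cite{mao}, the information consists of $Z_{1:t}$ and a private statistic. A randomized strategy is a mixture of deterministic ones, so $V$ is attained by a deterministic strategy. We fix any such strategy $g^*$.

\section{Lossy Information State Embedding}

\subsection{Lossy Embedding: Definition}

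An \emph{embedding} is a family of maps $\hat S_t^i=\alpha_t^i(S_t^i)$. It need not be injective or recursive, and it may compress the common observations too. It is \emph{$m$-to-one} if each value of each $\alpha^i_t$ has at most $m$ preimages.

Let $\hat{\mc S}_t$ be a finite metric space of tuples that contains the reachable values of $\hat S_t$, and let $\mathrm W$ be the corresponding Wasserstein-1 distance. An \emph{embedded model} consists of rewards $\hat r_t(\hat s,a)$ and kernels $\hat P_t(\hat s'\mid\hat s,a)$ on these spaces.

\begin{definition}[$(\epsilon,\delta,\kappa)$-embedding]\label{def:emb}
An embedding with an embedded model is an $(\epsilon,\delta,\kappa)$-embedding if the following conditions hold. In (a) and (b), $h$ is any reachable joint history at time $t$, $\hat s$ is its embedding, and $a\in\mc A$.
\begin{enumerate}
\item[(a)] Reward prediction: for $t\le T$,
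\[
\big|\E[R_t(X_t,a)\mid h]-\hat r_t(\hat s,a)\big|\le\epsilon .
\]
\item[(b)] Self-prediction: for $t<T$,
\[
\mathrm W\big(\PP(\hat S_{t+1}\in\cdot\mid h,a),\ \hat P_t(\cdot\mid\hat s,a)\big)\le\delta .
\]
\item[(c)] Teammate prediction: for $t\le T$, under $g^*$,
\[
\sum_{i=1}^N\E\,\TV\big(\PP(\hat S_t^{-i}\in\cdot\mid S_t^i),\ \PP(\hat S_t^{-i}\in\cdot\mid\hat S_t^i)\big)\le\kappa .
\]
\end{enumerate}
\end{definition}

\begin{remark}
Injective embeddings satisfy (c) with $\kappa=0$. If actions affect neither the observations nor $S_t$, then (c) does not depend on $g^*$. Condition (b) concerns the next embedding, whereas~\cite{mao} uses the next common belief. Some such change is needed for lossy embeddings. Without common observations the common belief evolves deterministically, so predicting it says nothing about what was discarded.
\end{remark}

An \emph{embedded strategy} $\sigma$ sets $A_t^i=\sigma_t^i(\hat S_t^i)$. Its value functions in the embedded model are
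\begin{equation}\label{eq:Q}
\hat Q_t^\sigma(\hat s,a)=\hat r_t(\hat s,a)+\sum_{\hat s'}\hat P_t(\hat s'\mid\hat s,a)\hat V^\sigma_{t+1}(\hat s'),
\qquad
\hat V_t^\sigma(\hat s)=\hat Q_t^\sigma(\hat s,\sigma_t(\hat s)),
\end{equation}
with no continuation term at $t=T$. Put $\hat J(\sigma)=\E\hat V_1^\sigma(\hat S_1)$. The learning stage seeks a maximizer $\hat\sigma$ of $\hat J$, and we write $\hat V=\hat J(\hat\sigma)$.

For a finite family $\mc F$ of real functions on $\mc A$, let $D(\mc F)$ be the largest change in any $f\in\mc F$ caused by changing one agent's action. Let $\mc Q$ be the finite family of all functions $\hat Q^\sigma_t(\hat s,\cdot)$, and set $D=D(\mc Q)$. Let $L$ be the largest Lipschitz constant of the functions $\hat V_t^\sigma$. For the discrete metric and model rewards in $[0,1]$, both $L$ and $D$ are at most $T$.

\begin{definition}[Rounding gap]
Let $\mc F$ be a nonempty family of real functions on $\mc A$. An \emph{$m$-test} is a random pair $(f,q)$ with finitely many values, where $f\in\mc F$ and $q$ is a distribution on $\mc A$ whose marginals $q^i$ each have at most $m$ support points. The rounding gap is
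\[
\rho_m(\mc F)=\sup_{m\text{-tests}}\Big\{\E\ip{q}{f}-\max_{\phi}\E f\big(\phi^1(q^1),\dots,\phi^N(q^N)\big)\Big\},
\]
where each $\phi^i$ maps distributions on $\mc A^i$ to actions in $\mc A^i$.
\end{definition}

Thus $\rho_m$ is the cost of imitating a correlated action when each agent knows only its own marginal. It is monotone in $\mc F$ and is unchanged if constants are added to members of $\mc F$. Also, $0=\rho_1\le\rho_2\le\dots\le\rho_n$, and $\rho_m=\rho_n$ for $m\ge n$. Hence $\rho_n$ covers every embedding, however much it discards.

\subsection{Lossy Embedding: Error Analysis}

\begin{theorem}\label{thm:bound}
Let $\beta=T\epsilon+(T-1)L\delta$. Every $m$-to-one $(\epsilon,\delta,\kappa)$-embedding satisfies
\begin{align}
-\beta\le V-\hat V&\le\beta+T\big(D\kappa+\rho_m(\mc Q)\big),\label{eq:value}\\
0\le V-J(\hat\sigma)&\le2\beta+T\big(D\kappa+\rho_m(\mc Q)\big).\label{eq:policy}
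\end{align}
\end{theorem}

\begin{proof}
We start with a performance difference identity, as in~\cite{kakade}. For any strategy $g$ and any embedded strategy $\sigma$, telescoping with $\hat V^\sigma_{T+1}=0$ gives
\[
J(g)-\hat J(\sigma)=\sum_{t=1}^T\E^g\big[R_t(X_t,A_t)+\hat V^\sigma_{t+1}(\hat S_{t+1})-\hat V_t^\sigma(\hat S_t)\big].
\]
Condition the $t$-th term on $(H_t,A_t)$ and apply (a) and (b). This yields
\begin{equation}\label{eq:pd}
\Big|J(g)-\hat J(\sigma)-\sum_{t=1}^T\E^g\big[\hat Q_t^\sigma(\hat S_t,A_t)-\hat V_t^\sigma(\hat S_t)\big]\Big|\le\beta .
\end{equation}
For $g=\sigma=\hat\sigma$ the sum is zero. Therefore
\begin{equation}\label{eq:low}
V\ge J(\hat\sigma)\ge\hat V-\beta .
\end{equation}

Now take $g=g^*$. We construct $\sigma$ backward in time so that each term of the sum in~\eqref{eq:pd} is at most $D\kappa+\rho_m(\mc Q)$. Suppose $\sigma_{t+1:T}$ has been chosen. It determines the functions $f_{\hat s}=\hat Q_t^\sigma(\hat s,\cdot)\in\mc Q$. All probabilities below refer to time $t$ under $g^*$, and we condition only on values of positive probability.

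Let $q_{\hat s}$ be the law of $A_t$ given $\hat S_t=\hat s$. Let $p^i_{\hat s^i}$ be the law of $A^i_t$ given $\hat S_t^i=\hat s^i$. Both $A_t^i$ and $\hat S_t^i$ are functions of $S_t^i$, so
\[
\PP(\hat s)\big[q^i_{\hat s}(a^i)-p^i_{\hat s^i}(a^i)\big]
=\sum_{s^i}\PP(s^i)\big[\PP(\hat s^{-i}\mid s^i)-\PP(\hat s^{-i}\mid\hat s^i)\big].
\]
Here the sum is over the values $s^i$ with embedding $\hat s^i$ and action $a^i$. Take absolute values and sum over $\hat s$, $a^i$ and $i$. By (c),
\begin{equation}\label{eq:marg}
\E\sum_i\TV\big(q^i_{\hat S_t},p^i_{\hat S_t^i}\big)\le\kappa .
\end{equation}

Draw $a\sim q_{\hat s}$, and replace each coordinate $a^i$ using a maximal coupling of $q^i_{\hat s}$ with $p^i_{\hat s^i}$. The resulting law $\tilde q_{\hat s}$ has marginals $p^i_{\hat s^i}$. The expected number of changed coordinates is $\sum_i\TV(q^i_{\hat s},p^i_{\hat s^i})$, and each change moves $f_{\hat s}$ by at most $D$. Hence~\eqref{eq:marg} gives
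\begin{equation}\label{eq:repair}
\E f_{\hat S_t}(A_t)\le\E\ip{\tilde q_{\hat S_t}}{f_{\hat S_t}}+D\kappa .
\end{equation}

Since $g^*$ is deterministic and the embedding is $m$-to-one, each $p^i_{\hat s^i}$ has at most $m$ support points. So $(f_{\hat S_t},\tilde q_{\hat S_t})$ is an $m$-test for $\mc Q$. Let $\phi$ attain the maximum for this test. Define $\sigma_t^i(\hat s^i)=\phi^i(p^i_{\hat s^i})$, and define $\sigma^i_t$ arbitrarily at values of probability zero. Then
\[
\E\ip{\tilde q_{\hat S_t}}{f_{\hat S_t}}\le\E\hat V_t^\sigma(\hat S_t)+\rho_m(\mc Q).
\]
Together with~\eqref{eq:repair}, this is the required bound on the $t$-th term. Now~\eqref{eq:pd} and $\hat J(\sigma)\le\hat V$ give the upper bound in~\eqref{eq:value}. The remaining inequalities follow from this and~\eqref{eq:low}.
\end{proof}

For injective embeddings, \eqref{eq:value} gives $|V-\hat V|\le T(\epsilon+L\delta)$, which is the form of the bound in~\cite{mao}. The next theorem shows that the term $T\rho_m$ is exact. It remains so if teammate prediction is required of every coalition and under every strategy. The proof uses random sparsification, in the manner of the high-girth constructions for constraint satisfaction~\cite{feder}.

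\begin{theorem}\label{thm:sharp}
Let $\mc F$ be a nonempty family, $m\ge1$ and $c<\rho_m(\mc F)$. There are a team with i.i.d.\ uncontrolled states and rewards $R(x,\cdot)\in\mc F$, and an $m$-to-one $(0,0,0)$-embedding of $S^i_t=Y^i_t$, such that for every horizon $T$,
\[
V-\hat V=V-J(\hat\sigma)\ge cT .
\]
Here $V$ is the optimal value of the team, and each member of $\mc Q$ is a member of $\mc F$ plus a constant. Moreover, under every strategy and for every set $I$ of agents, $\hat S_t$ is conditionally independent of $(H^i_t)_{i\in I}$ given $(\hat S_t^i)_{i\in I}$.
\end{theorem}

\begin{proof}
Choose an $m$-test with $v_1-v_0>c$, where $v_1=\E\ip{q}{f}$ and $v_0=\max_\phi\E f(\phi^1(q^1),\dots,\phi^N(q^N))$. Let $\bar f>0$ bound $|f|$ on this test. Choose $\zeta\in(0,1)$ with $v_1-v_0-(2+4\bar f)\zeta>c$.

We need the joint embedding to identify $f$, without letting the agents exploit this. For a large integer $k$, draw $M=\lceil k^{3/2}\rceil$ independent \emph{scenarios}. Scenario $e$ consists of a copy $(f_e,q_e)$ of the test and independent tags $\tau_e^1,\dots,\tau_e^N$, each uniform on $\{1,\dots,k\}$. Put $\hat s_e^i=(q_e^i,\tau_e^i)$.

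The marginals take finitely many values, so there are $\exp(O(k))$ profiles $\sigma$ of maps $\hat s^i\mapsto a^i$. For each profile, conditioning on the tags shows that $\E f_e(\sigma(\hat s_e))\le v_0$. By Hoeffding's inequality and a union bound, with probability tending to one as $k\to\infty$,
\[
\frac1M\sum_e\ip{q_e}{f_e}\ge v_1-\zeta,
\qquad
\max_\sigma\frac1M\sum_e f_e(\sigma(\hat s_e))\le v_0+\zeta .
\]
Call a scenario bad if its tags agree with those of some other scenario in at least two coordinates. This has probability at most $\binom N2M/k^2$, which tends to zero. By Markov's inequality, the fraction of bad scenarios is at most $\zeta$ with probability tending to one.

Fix an outcome with all three properties and delete the bad scenarios. Each average changes by at most $2\bar f\zeta$. So for $e$ uniform on the remaining scenarios,
\begin{equation}\label{eq:gadget}
\E\ip{q_e}{f_e}-\max_\sigma\E f_e(\sigma(\hat s_e))>c,
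\end{equation}
and any two coordinates of $\hat s_e$ determine $e$.

Let the states $X_t=(e_t,b_t)$ be i.i.d., with $e_t$ uniform on the remaining scenarios and $b_t\sim q_{e_t}$. The reward is $f_{e_t}(A_t)$. Agent $i$ observes $Y_t^i=(\hat s^i_{e_t},b_t^i)$, and there is no common observation. The past is independent of $X_t$ and actions do not affect later states, so strategies based on $Y^i_t$ attain the optimal value.

The embedding deletes $b_t^i$. It is $m$-to-one because $b_t^i$ lies in the support of $q^i_{e_t}$, which is part of $\hat S_t^i$. Take $\hat r_t(\hat s_e,\cdot)=f_e$, and let $\hat P_t$ be uniform on the tuples $\hat s_e$. Then (a) and (b) hold exactly, and $\mc Q$ has the stated form.

If $|I|\ge2$, the embeddings of $I$ determine $\hat S_t$. If $I=\{i\}$, the law of $b_t^i$ given $e_t$ is $q^i_{e_t}$, a function of $\hat S_t^i$, and the past is independent of $X_t$. This proves the conditional independence, and in particular $\kappa=0$.

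Finally, playing $A^i_t=b_t^i$ earns the first term of~\eqref{eq:gadget} at each step. The best embedded strategy earns the second term, both in the model and in the team.
\end{proof}

\subsection{Removing the Injectivity Assumption}

By Theorems~\ref{thm:bound} and~\ref{thm:sharp}, it remains to decide when the rounding gap is zero or small. Its definition ranges over tests of unbounded size. We now control it by a condition on pairs of joint actions.

\begin{definition}[Merging]
A \emph{merge rule} $\circ$ consists of a commutative operation $\circ^i:\mc A^i\times\mc A^i\to\mc A^i$ for each agent. It acts on joint actions coordinatewise. For a finite nonempty family $\mc F$, define
\begin{equation}\label{eq:eta}
\eta(\mc F)=\min_\omega\ \max_{f\in\mc F,\ a,b\in\mc A}\Big\{\frac{f(a)+f(b)}2-\E_{\circ\sim\omega}f(a\circ b)\Big\},
\end{equation}
where $\omega$ ranges over distributions on merge rules. A family, finite or not, is \emph{mergeable} if a single $\omega$ makes the expression in braces nonpositive for all its members $f$ and all $a,b$.
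\end{definition}

The number $\eta(\mc F)$ is the value of a finite linear program. It is nonnegative, as one sees by letting $a=b$ maximize $f$. For example, supermodular functions on ordered action sets form a mergeable family: a fair coin decides whether all agents take the minimum or all take the maximum.

\begin{theorem}\label{thm:stability}
Let $\mc F$ be finite and nonempty, and put $\eta=\eta(\mc F)$. For every $m\ge2$,
\[
\eta\ \le\ \rho_2(\mc F)\ \le\ \rho_m(\mc F)\ \le\ (N-1)\Big(\eta+6\sqrt{n\,D(\mc F)\,\eta}\Big).
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} We use duality, as in~\cite{ktz}. The minimax theorem applied to~\eqref{eq:eta} gives a random triple $(f,a,b)$ such that
\[
\E\big[\tfrac12(f(a)+f(b))-f(a\circ b)\big]\ge\eta
\quad\text{for every merge rule }\circ .
\]
Let $q$ be uniform on $\{a,b\}$. Then $(f,q)$ is a $2$-test. Any $\phi$ defines a merge rule, in which $x\circ^i x'$ is the value of $\phi^i$ at the uniform distribution on $\{x,x'\}$. Hence $\rho_2\ge\eta$.

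\emph{One merge.} If $D(\mc F)=0$, all members of $\mc F$ are constant and the upper bound is trivial. Otherwise put $B=8nD(\mc F)$, and let $\omega$ attain~\eqref{eq:eta}. For a distribution $\mu$ on $\mc A$, let $\mu^\circ$ be the law of $a\circ b$ for independent $a,b\sim\mu$. Averaging~\eqref{eq:eta} over $a,b$ gives, for every $f\in\mc F$,
\begin{equation}\label{eq:keep}
\E_\circ\ip{\mu^\circ}{f}\ge\ip{\mu}{f}-\eta .
\end{equation}
Fix an agent $j$ and let $\nu=\mu^j\otimes\mu^{-j}$. We claim that merging gains an extra amount under $\nu$ whenever making $j$ independent has changed the value:
\begin{equation}\label{eq:gain}
\E_\circ\ip{\nu^\circ}{f}\ge\ip{\nu}{f}-\eta+\frac{\ip{\mu-\nu}{f}^2}{B}.
\end{equation}

Write joint actions as $(x,y)$, with $x\in\mc A^j$. Draw $(x,y)$ and $(x',y')$ independently from $\nu$, and set
\[
\Gamma=f(x,y)+f(x',y')-f(x',y)-f(x,y').
\]
Commutativity of $\circ^j$ gives $(x,y)\circ(x',y')=(x',y)\circ(x,y')$. Apply~\eqref{eq:eta} to both pairs and keep the better bound:
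\[
\E_\circ f\big((x,y)\circ(x',y')\big)\ge
\frac{f(x,y)+f(x',y')+f(x',y)+f(x,y')}{4}+\frac{|\Gamma|}4-\eta .
\]
All four arguments on the right have law $\nu$. Thus $\E_\circ\ip{\nu^\circ}{f}\ge\ip{\nu}{f}-\eta+\frac14\E|\Gamma|$.

Let $w=\mu/\nu$ on the support of $\nu$, which contains the support of $\mu$. Weighting by $w(x,y)$ gives $(x,y)$ the law $\mu$ and leaves the other three arguments with law $\nu$. So $\E[w(x,y)\Gamma]=\ip{\mu-\nu}{f}$. Also,
\[
\E\,w(x,y)^2=\sum_{x,y}\frac{\mu(x,y)^2}{\mu^j(x)\mu^{-j}(y)}\le\sum_{x,y}\frac{\mu(x,y)}{\mu^j(x)}\le n .
\]
Since $|\Gamma|\le2D(\mc F)$, the Cauchy--Schwarz inequality gives
$\ip{\mu-\nu}{f}^2\le n\,\E\Gamma^2\le2nD(\mc F)\,\E|\Gamma|$.
This proves~\eqref{eq:gain}.

\emph{Repeated merging.} Fix $f\in\mc F$ and a distribution $q$ on $\mc A$. Let $\circ_1,\circ_2,\dots$ be i.i.d.\ with law $\omega$. For $0\le j\le N-1$, define
\[
\mu_{j,0}=q^1\otimes\dots\otimes q^j\otimes q^{j+1:N},
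\qquad
\mu_{j,k+1}=(\mu_{j,k})^{\circ_{k+1}} .
\]
Thus $\mu_{0,0}=q$. For $j\ge1$ we have $\mu_{j,k}=\mu_{j-1,k}^j\otimes\mu_{j-1,k}^{-j}$. This holds at $k=0$, and it is preserved because merging acts coordinatewise. Put
\[
u_{j,k}=\ip{q}{f}-\E\ip{\mu_{j,k}}{f}-k\eta .
\]
By~\eqref{eq:keep}, $u_{j,k}$ is nonincreasing in $k$. For $j\ge1$, apply~\eqref{eq:gain} conditionally on $\circ_1,\dots,\circ_k$, and then apply Jensen's inequality. This gives
\begin{equation}\label{eq:rec}
u_{j,k+1}\le u_{j,k}-(u_{j,k}-u_{j-1,k})^2/B .
\end{equation}

Fix an integer $\ell\ge1$. We show by induction on $j$ that $u_{j,j\ell}\le jB/\ell$. For $j=0$, we have $u_{0,0}=0$. For $j\ge1$ and $(j-1)\ell\le k\le j\ell$, put $\xi_k=u_{j,k}-(j-1)B/\ell$. If $\xi_{j\ell}\le0$, we are done. Otherwise all these $\xi_k$ are positive. Monotonicity and the induction hypothesis give $u_{j,k}-u_{j-1,k}\ge\xi_k$. So~\eqref{eq:rec} yields $\xi_{k+1}\le\xi_k-\xi_k^2/B$ for $k<j\ell$, and hence $1/\xi_{k+1}\ge1/\xi_k+1/B$. Summing over $\ell$ steps gives $\xi_{j\ell}\le B/\ell$, which completes the induction.

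With $\pi_q=\mu_{N-1,(N-1)\ell}$, we have proved
\begin{equation}\label{eq:round}
\ip{q}{f}-\E\ip{\pi_q}{f}\le(N-1)(\ell\eta+B/\ell).
\end{equation}

\emph{Rounding.} The law $\pi_q$ is a product, and its $i$-th factor depends only on $q^i$ and the merge rules. Given a test, first draw the merge rules. Then, independently for each $i$ and each possible value of $q^i$, draw $\phi^i(q^i)$ from that factor. This random $\phi$ is independent of the realization of the test. By~\eqref{eq:round}, some outcome of $\phi$ loses at most $(N-1)(\ell\eta+B/\ell)$ on the test. So this quantity bounds $\rho_m(\mc F)$.

If $\eta=0$, let $\ell\to\infty$. Otherwise take $\ell=\lceil\sqrt{B/\eta}\,\rceil$. Then $\ell\eta+B/\ell\le\eta+2\sqrt{B\eta}$, and $2\sqrt8<6$ finishes the proof.
\end{proof}

Combining Theorems~\ref{thm:bound} and~\ref{thm:stability}, every $(\epsilon,\delta,\kappa)$-embedding of every team satisfies
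\[
|V-\hat V|\le T\Big(\epsilon+L\delta+D\kappa+(N-1)\big(\eta+6\sqrt{nD\eta}\big)\Big),
\qquad \eta=\eta(\mc Q).
\]

We now pass from value functions to the rewards and transitions themselves. Let $\mc K$ be a convex cone of functions on $\mc A$ that contains all constants. An embedded model has \emph{type $\mc K$} if all the functions $\hat r_t(\hat s,\cdot)$ and $\hat P_t(\hat s'\mid\hat s,\cdot)$ lie in $\mc K$.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\mc K$ be a convex cone containing all constants.
\begin{enumerate}
\item[(i)] If $\mc K$ is mergeable, then every $(\epsilon,\delta,\kappa)$-embedding with a model of type $\mc K$, injective or not, satisfies
\[
|V-\hat V|\le T(\epsilon+L\delta+D\kappa),
\qquad
V-J(\hat\sigma)\le T(2\epsilon+2L\delta+D\kappa).
\]
\item[(ii)] Otherwise, there are $c>0$, a team, and a two-to-one $(0,0,0)$-embedding with a model of type $\mc K$, such that $V-\hat V=V-J(\hat\sigma)\ge cT$ for every $T$.
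\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $t<T$, put $v=\min_{\hat s'}\hat V^\sigma_{t+1}(\hat s')$ and rewrite~\eqref{eq:Q} as
\[
\hat Q_t^\sigma(\hat s,\cdot)=\hat r_t(\hat s,\cdot)+v+\sum_{\hat s'}\big(\hat V^\sigma_{t+1}(\hat s')-v\big)\hat P_t(\hat s'\mid\hat s,\cdot).
\]
This lies in $\mc K$, as does $\hat Q^\sigma_T(\hat s,\cdot)$. So $\mc Q\subseteq\mc K$ and $\eta(\mc Q)=0$. Theorem~\ref{thm:stability} gives $\rho_m(\mc Q)=0$ for all $m$, and Theorem~\ref{thm:bound} applies.

(ii) Each $f\in\mc K$ imposes closed conditions on $\omega$, which ranges over a compact simplex. Hence some finite $\mc F\subseteq\mc K$ is not mergeable. Theorem~\ref{thm:stability} gives $\rho_2(\mc F)\ge\eta(\mc F)>0$. Apply Theorem~\ref{thm:sharp}. The model constructed there has rewards in $\mc F$ and transition probabilities that are constant in the action, so it has type $\mc K$.
\end{proof}

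\begin{remark}
The type can often be read off the environment. Suppose that all $R_t(x,\cdot)$ and $P_t(x',y',z'\mid x,\cdot)$ lie in $\mc K$, and that the embeddings are functions of observations only. Then $\E[R_t(X_t,\cdot)\mid h]$ and $\PP(\hat S_{t+1}=\hat s'\mid h,\cdot)$ are nonnegative combinations of these functions. Any model that averages them over histories, with weights independent of the action, therefore has type $\mc K$. If the embeddings also record actions, the type must be checked on the embedded model.
\end{remark}

The next corollary makes the criterion explicit when individual action costs are allowed. Its algebraic content corresponds to known results on conservative valued constraints~\cite{kz}, \cite[Appendix~A]{ktz}. We give a direct proof.

\begin{corollary}\label{cor:super}
Suppose $\mc K$ contains every function of a single agent's action. Then case (i) of Theorem~\ref{thm:dichotomy} holds if and only if the action sets can be totally ordered so that every member of $\mc K$ is supermodular.
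\end{corollary}

\begin{proof}
We noted above that supermodular families are mergeable. Conversely, let $\omega$ witness that $\mc K$ is mergeable. Apply the merging inequality to indicators of single actions and to their negatives. It follows that $x\circ^i x'$ is uniform on $\{x,x'\}$ under $\omega$.

Fix one rule in the support of $\omega$. It selects a winner from each pair of actions, and so defines a tournament on each $\mc A^i$. Every tournament has a Hamiltonian path. Order $\mc A^i$ along such a path, so that the successor $x^+$ of $x$ wins against $x$.

Fix $f\in\mc K$, two agents, consecutive actions $x,x^+$ of the first and $y,y^+$ of the second, and the actions of all other agents. Merge $(x^+,y)$ with $(x,y^+)$ under $\omega$. The result has uniform marginals on this $2\times2$ square. It therefore puts the same mass $p$ on $(x,y)$ and $(x^+,y^+)$, and mass $\frac12-p$ on each other corner. The fixed rule shows that $p>0$. The merging inequality reads
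\[
p\big[f(x^+,y^+)+f(x,y)-f(x^+,y)-f(x,y^+)\big]\ge0 .
\]
Summing over adjacent squares shows that $f$ has increasing differences in every pair of coordinates. On a finite product of chains, this is equivalent to supermodularity~\cite{topkis}.
\end{proof}

In particular, case (i) covers all models with supermodular rewards and transition probabilities that are sums of single-agent terms. Such transitions include uncontrolled ones, and those controlled by one agent who may vary with the embedded state. Further mergeable cones are given, up to sign, in~\cite[Section~3.2]{ktz}.

The dichotomy also coincides with a computational one. Fix a finite family $\mc F$ of rational-valued functions. An instance of the \emph{one-stage problem} over $\mc F$ is a list of scenarios $e$, each with a rational probability $\lambda_e$, a reward $f_e\in\mc F$ and private signals $s_e^1,\dots,s_e^N$. The task is to compute $\max_\sigma\sum_e\lambda_ef_e(\sigma^1(s^1_e),\dots,\sigma^N(s^N_e))$.

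\begin{corollary}
Let $\mc K$ be the convex cone generated by $\mc F$ and the constants. The one-stage problem over $\mc F$ is solvable in polynomial time in case (i) of Theorem~\ref{thm:dichotomy}, and is NP-hard in case (ii).
\end{corollary}

\begin{proof}
The cone $\mc K$ is mergeable exactly when $\mc F$ is. In case (i), maximize $\sum_e\lambda_e\ip{q_e}{f_e}$ over distributions $q_e$ such that $q_e^i$ depends only on $s_e^i$. This linear program has polynomial size and relaxes the one-stage problem. An optimal solution is an $n$-test, so $\rho_n(\mc F)=0$ shows that the two values agree.

For case (ii), we use the theorem of Thapper and \v{Z}ivn\'y~\cite[Theorem~6]{tz}. It concerns a finite set of rational-valued cost functions whose arguments lie in one finite domain. Minimizing nonnegative weighted sums of these functions is NP-hard, unless some random commutative operation $*$ on the domain satisfies $\E\,h(d*d')\le\frac12(h(d)+h(d'))$ for all the functions $h$ and all argument tuples $d,d'$.

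Take the domain $\mc A$ and the costs $h_f(d_1,\dots,d_N)=-f(d_1^1,\dots,d_N^N)$ for $f\in\mc F$. After normalizing weights, an instance is a one-stage problem whose signals are the variables. Suppose that $*$ exists. Fix $o\in\mc A$, and let $x\circ^i x'$ be the $i$-th coordinate of $(x,o^{-i})*(x',o^{-i})$. The inequality for $d_i=(a^i,o^{-i})$ and $d'_i=(b^i,o^{-i})$ then says that $\mc F$ is mergeable, a contradiction.
\end{proof}

\section{Examples}

The following examples can be evaluated exactly. They show the size of each term and the role of each hypothesis. In all of them, $S_t^i$ is the observation history.

\begin{example}[Perfect prediction with a positive loss]\label{ex:pr}
Let $N=2$ and $T=1$. Let $s^1,s^2,b^1$ be independent fair bits, and put $b^2=b^1\oplus s^1s^2$, as in~\cite{pr}. Agent $i$ observes $(s^i,b^i)$, and the embedding keeps $s^i$. The reward is $1$ if $a^1\oplus a^2=s^1s^2$, and $0$ otherwise.

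The joint embedding determines the reward function, and each $b^i$ is independent of $(s^1,s^2)$. So all three errors are zero. The conditions of~\cite[Definition~3]{kao} also hold with zero error, as do those of~\cite{tavafoghi} in the form quoted in~\cite[Definition~1]{mao}. Yet playing $a^i=b^i$ gives $V=1$, while $\hat V=3/4$ because only three of the four parity equations can hold at once.

This gap shows that the deleted bits cannot be regenerated from the embeddings and shared randomness. Nevertheless, by Theorem~\ref{thm:dichotomy}, deleting them costs nothing for any reward $R(s^1,s^2,a)$ that is supermodular in $a$.
\end{example}

\begin{example}[Unrestricted rewards]
Let $\mc F=[0,1]^{\mc A}$ and $m\le\min_i|\mc A^i|$. Then
\[
\rho_m(\mc F)=1-m^{1-N}.
\]
For the upper bound, let agent 1 sample from $q^1$, and let every other agent sample uniformly from the support of its marginal. The joint law is at least $m^{1-N}q$ pointwise. For the lower bound, label $m$ actions of each agent by $1,\dots,m$, and draw independent uniform permutations $\pi^i$ of the labels. Let $q$ be uniform on the $m$ points $(\pi^1(l),\dots,\pi^N(l))$, and let $f$ be the indicator of these points. The marginals do not depend on the permutations, so any $\phi$ earns at most $m^{1-N}$.

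By Theorem~\ref{thm:sharp}, dropping one bit per observation can therefore cost almost $(1-2^{1-N})T$, with all prediction errors equal to zero.
\end{example}

\begin{example}[Equality in the prediction terms]
Fix $D,L>0$, $\epsilon\ge0$, $\delta\in[0,1]$ and $\kappa\in[0,\frac12]$. At each step, agent 2 privately sees a fresh fair bit $x_t$ and an independent bit $y_t$. Here $y_1=0$, and the later $y_t$ are i.i.d.\ with mean $\delta$. Agent 1 sees a copy of $x_t$ that is flipped independently with probability $\frac12-\kappa$. The reward is $\epsilon+D\,\mathbf 1\{a^1=x_t\}+Ly_t$.

Let $\hat S^1_t$ be constant and $\hat S_t^2=(x_t,y_t)$, with metric $(D/L)|x-x'|+|y-y'|$. The model omits $\epsilon$ from the reward, and predicts a fair $x_{t+1}$ and $y_{t+1}=0$. This is an $(\epsilon,\delta,\kappa)$-embedding with constants exactly $D$ and $L$. All members of $\mc Q$ depend on $a^1$ only, so the rounding gap is zero. We have $\hat V=TD/2$ and
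\[
V-\hat V=T\epsilon+(T-1)L\delta+TD\kappa .
\]
Thus the upper bound in~\eqref{eq:value} is attained in all three errors at once.
\end{example}

\begin{example}[Embedded strategies do not suffice in (c)]\label{ex:onpolicy}
We use the protocol in~\cite{ic}. Let $x_0,x_1,l,b^1$ be independent fair bits, and put $b^2=b^1\oplus l(x_0\oplus x_1)$. Agent 1 sees $(x_0,x_1,b^1)$, and agent 2 sees $(l,b^2)$. The first action of agent 1 is a bit, which becomes the common observation $Z_2$. The only reward is $1$ if the second action of agent 2 equals $x_l$.

The embedding deletes $b^1$ and $b^2$. Its exact model has supermodular type, since each reward and transition probability depends on one agent's action. Under every embedded strategy, each $b^i$ is independent of the joint embedding, so the sum in (c) is zero. However, announcing $b^1\oplus x_0$ and answering $Z_2\oplus b^2$ earns $1$. No embedded strategy does so, because one bit cannot determine both $x_0$ and $x_1$. Hence (c) cannot be checked under embedded strategies alone.
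\end{example}

\section{Concluding Remarks and Future Directions}

We have extended the value bound for information state embeddings to embeddings that discard information, and found the exact worst-case price of doing so. For classes of models defined by a convex cone, prediction errors alone control the loss if and only if the cone is mergeable. In every other such class, the guarantee fails already for two-to-one embeddings.

Two questions remain open. We do not know whether the square root, or the dependence on $n$, is necessary in Theorem~\ref{thm:stability}. We have also not addressed how to train an embedding with small errors. When actions influence observations, Example~\ref{ex:onpolicy} shows that certifying $\kappa$ must take account of strategies that use the discarded information.

\end{document}
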